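# Collapsing Many Categories for Regression with Mixed Predictors: An Exact Irrepresentable Condition and a Sharp Sample Size

Claude

*Autonomous unpublished manuscript*

**Abstract.** Crossing a few categorical predictors already produces many categories, each with few observations. The pairwise vector fused LASSO of Song, Zheng, Li and Xue pools categories that share a regression function. Its consistency theory, however, keeps the number $m$ of categories and the number $p$ of continuous predictors fixed, and has no converse. In this paper, we determine when the method succeeds, allowing $m$, $p$ and the number of groups to diverge. We introduce a mean square irrepresentable index and show that, in linear regression, the probability of correct collapsing passes from one to zero as the index crosses one. For general convex losses, the index and one tail probability decide the outcome. For Gaussian predictors and finitely many groups, we replace the irrepresentable assumption by an explicit sharp threshold, below which no point of the solution path is correct. For two equal groups at distance $\Delta$, noise variance $\sigma^2$ and $\log m=o(p)$, the threshold is $2p(1+4\sigma^2/\Delta^2)$ observations per category.

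## 1 Introduction

When a regression has both continuous and categorical predictors, it is natural to let the coefficient vector depend on the category. The number of categories then grows quickly. Sales records indexed by 50 regions, 20 product lines and 4 seasons fall into 4,000 categories, and a category may hold hardly more observations than there are predictors. Building on level fusion in the analysis of variance (Bondell and Reich, 2009), Song et al. (2025) proposed the pairwise vector fused LASSO (PVF-LASSO) to pool such categories. Their Theorems 2.7 and 3.1 assert that, for fixed $m$ and $p$, the true groups are recovered under an irrepresentable condition when $\sqrt n\prec\lambda\prec n$. This leaves open exactly which designs permit recovery, and how many observations each category needs.

Earlier theory bears on these questions from two directions. The first extends the irrepresentable condition of Zhao and Yu (2006) to general penalties in fixed dimension. Vaiter et al. (2018) gave a sufficient and nearly necessary condition for partly smooth penalties, and Hejný et al. (2025) studied limiting pattern probabilities under general losses. The second concerns sum-of-norms clustering. Chiquet et al. (2017) and Jiang et al. (2020) characterized its clusters by flows. Dunlap and Mourrat (2024) obtained necessary and sufficient conditions, and a law of large numbers for a fixed compactly supported distribution. Sun et al. (2021), Yagishita and Gotoh (2020) and Armacki et al. (2022) gave deterministic sufficient conditions, the last two for more general convex losses.

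Recent work with growing dimensions treats other estimators. Duan and Wang (2023) and Behdin et al. (2026) use nonconvex criteria. Li and Li (2026) penalize differences coordinate by coordinate, and obtain estimation rates and sufficient conditions for pooling one majority group. To our knowledge, the PVF-LASSO has had no counterpart of the sharp LASSO threshold of Wainwright (2009).

In this paper, we strengthen the theory in three ways. First, we give a condition that is necessary and sufficient, apart from its boundary case, when $m$, $p$ and the number of groups may all diverge (Theorem 2.5). It involves the noise as well as the design. In fixed dimension it reduces to the condition of Vaiter et al. (2018) for this penalty, and it shows that the condition of Song et al. (2025) needs correcting when a group has three or more categories. Second, for Gaussian predictors we assume no irrepresentable condition. We find the sharp sample size for every relative growth of $p$ and $m$ and every noise level, with a converse that holds for all tuning parameters simultaneously (Theorem 2.6). Third, we extend the criterion to general convex losses (Theorem 3.1).

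We use the primal–dual witness method (Wainwright, 2009) and the known flow form of the optimality conditions. The new ingredient is Proposition 2.1. It evaluates the optimal flow of a random configuration, with an error that depends neither on the dimension nor on the number of points.

Section 2 treats linear regression, and Section 3 treats general losses. The proofs are in the supplementary material at the end.

## 2 The PVF-LASSO for linear regression with many categories

### 2.1 The procedure

For $u=1,\dots,m$ we observe $Y_u=X_u\beta_{0u}+\sigma\varepsilon_u$, where $X_u$ is $n_u\times p$. For $\lambda>0$, the PVF-LASSO minimizes
$$
L(\beta)=\sum_{u=1}^m F_u(\beta_u)+\lambda\sum_{u<v}\|\beta_u-\beta_v\|,\qquad F_u(b)=\|Y_u-X_ub\|^2. \tag{1}
$$
The categories form groups $V_1,\dots,V_s$ of sizes $r_1,\dots,r_s$, where $2\le s<m$. For $u\in V_k$ we have $\beta_{0u}=\gamma_{0k}$, and $\Delta=\min_{k\ne l}\|\gamma_{0k}-\gamma_{0l}\|>0$. Put $r_{\min}=\min_k r_k$ and $r_*=\min\{r_k:r_k\ge2\}$.

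Limits are taken along a sequence of problems in which every quantity may vary, and $a\prec b$ means $a/b\to0$. The letter $n$ denotes the order of the sample size *per category*. We write $\|\cdot\|$ for the Euclidean and operator norms, and $\|U\|_{L^q}=(E\|U\|^q)^{1/q}$. A bar with subscript $k$ denotes an average over $V_k$.

### 2.2 Definition of consistency and failure

A vector $\beta$ has the *true grouping* if $\beta_u=\beta_v$ holds exactly when $u$ and $v$ lie in the same group. Let $\mathcal C'_\lambda$ be the event that some minimizer of $L$ has the true grouping. Let $\mathcal C_\lambda$ be the event that, in addition, the minimizer is unique. We say that the method is *category collapsing consistent* if $P(\mathcal C_\lambda)\to1$, and that it *fails* if $P(\mathcal C'_\lambda)\to0$.

Let $d=(d_1,\dots,d_r)$ be points in an inner product space, with mean $\bar d$. A *flow* for $d$ is an array $z_{uv}=-z_{vu}$ such that $r^{-1}\sum_v z_{uv}=d_u-\bar d$ for every $u$. Define the seminorms
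$$
N(d)=\min_{\text{flows }z}\ \max_{u,v}\|z_{uv}\|,\qquad R(d)=\max_u\|d_u-\bar d\|.
$$
The first is the cohesion threshold of Dunlap and Mourrat (2024). For $r\ge2$, since $z_{uu}=0$ and $d_u-d_v$ is a flow,
$$
\frac r{r-1}R(d)\le N(d)\le\max_{u,v}\|d_u-d_v\|. \tag{2}
$$
Every flow satisfies $r^{-1}\sum_u\langle d_u-\bar d,b_u\rangle=r^{-2}\sum_{u<v}\langle z_{uv},b_u-b_v\rangle$, so duality of norms gives
$$
N(d)=\max\Big\{r^{-1}\sum_u\langle d_u-\bar d,b_u\rangle:\ r^{-2}\sum_{u<v}\|b_u-b_v\|=1\Big\}. \tag{3}
$$
By orthogonal projection, the optimal $z$ and $b$ may be taken in the span of the $d_u$. If all pairwise distances are equal, taking $b$ proportional to $d$ shows that $N(d)$ is the common distance. We write $N_k$ and $R_k$ when the points are indexed by $V_k$.

Let $L^o(\gamma)$ be the value of $L$ when $\beta_u=\gamma_k$ for all $u\in V_k$. For distinct $\gamma_1,\dots,\gamma_s$, put
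$$
g_k(\gamma)=\sum_{l\ne k}r_l\frac{\gamma_k-\gamma_l}{\|\gamma_k-\gamma_l\|}.
$$
The next lemma is the usual optimality criterion. It holds for any convex differentiable $F_u$.

**Lemma 2.1.** *Suppose $L^o$ has a unique minimizer $\tilde\gamma$. Put $\tilde\xi_u=-\nabla F_u(\tilde\gamma_k)$ for $u\in V_k$, and $\tilde{\mathcal N}=\max_kN_k(\tilde\xi)/(\lambda r_k)$. If the $\tilde\gamma_k$ are distinct and $\tilde{\mathcal N}<1$, then $\mathcal C_\lambda$ occurs. If $\mathcal C'_\lambda$ occurs, then the $\tilde\gamma_k$ are distinct and $\tilde{\mathcal N}\le1$.*

### 2.3 Mean square irrepresentable condition

Random vectors $\xi_1,\dots,\xi_r$ can also be regarded as $r$ points of the Hilbert space $L^2(P;\mathbb R^p)$. Let $I(\xi)$ be the value of $N$ in that space. It is nonrandom, and is computed from the numbers $E\langle\xi_u,\xi_v\rangle$ by a second-order cone program.

Take the designs to be deterministic, and let $G_u=X_u^{\mathsf T}X_u$. Let $\hat e_u$ be the residual vector of category $u$ when least squares is fitted separately to each true group. Define
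$$
\xi_u=\lambda G_u\bar G_k^{-1}g_k(\gamma_0)+2X_u^{\mathsf T}\hat e_u,\qquad u\in V_k. \tag{4}
$$
The *mean square irrepresentable index* is
$$
\mathcal I=\max_k\frac{I\big((\xi_u)_{u\in V_k}\big)}{\lambda r_k}. \tag{5}
$$

When $m,p,\sigma$ are fixed and $\lambda\succ\sqrt n$, the second term in (4) is negligible. The index is then within $o(1)$ of
$$
\mathcal I_0=\max_k r_k^{-1}N\big((G_u\bar G_k^{-1}g_k(\gamma_0))_{u\in V_k}\big). \tag{6}
$$
In growing dimension the second term matters. If every $G_u=nI_p$, then $\mathcal I_0=0$. The $\xi_u$ of a group are then equidistant in $L^2$, and $\mathcal I=\sigma\sqrt{8np}/(\lambda r_*)$.

Assumption 1 of Song et al. (2025) requires that *consecutive* vectors in the list in (6) be at distance at most $r_k$. For groups of at most two categories, as in their simulations, this says $\mathcal I_0\le1$. In general the conditions differ. Take $p=1$, $r_1=3$, $r_2=5$ and $\gamma_{01}>\gamma_{02}$, with $G_u=n$ throughout the second group.

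* If $(G_1,G_2,G_3)=(n,2n,3n)$, the first list is $(5/2,5,15/2)$. Their assumption holds strictly, but (2) gives $\mathcal I_0\ge5/4$.
* If $(G_1,G_2,G_3)=(2n,4n,3n)$, the first list is $(10/3,20/3,5)$. Their assumption is violated, but the flow $z_{21}=z_{23}=z_{31}=5/2$ gives $\mathcal I_0\le5/6$.

By Theorem 2.5, for $\sqrt n\prec\lambda\prec n$ the method fails in the first example and is consistent in the second. Thus their assumption, as stated, is neither sufficient nor necessary.

### 2.4 Establishing consistency and its converse

For $q\ge2$ and $\theta>0$, call $\xi_1,\dots,\xi_r$ *$(q,\theta)$-concentrated* if every combination $U=\sum_ua_u\xi_u$ with deterministic $a\in\mathbb R^r$ satisfies
$$
\big\|\,\|U\|-\|U\|_{L^2}\big\|_{L^q}\le\theta\|a\|.
$$
Independence is not required. The next lemma supplies values of $\theta$.

**Lemma 2.2.** *Let $U=c+S$, with $c$ deterministic and $ES=0$, and let $D=\|U\|-\|U\|_{L^2}$.*

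1. *We always have $\|D\|_{L^2}\le2\|S\|_{L^2}$.*
2. *Let $S=\sum_ua_u\zeta_u$, where the $\zeta_u$ are independent and centered, $\|\mathrm{cov}\,\zeta_u\|\le\nu^2$ and $\mathrm{var}\|\zeta_u\|^2\le\nu^2E\|\zeta_u\|^2$. Then $\|D\|_{L^2}\le3\nu\|a\|$.*
3. *Let $S=M\varepsilon$, where $\varepsilon$ has independent centered entries with variance one and sub-Gaussian norm at most $K$. Then $\|D\|_{L^q}\le C_K\sqrt q\,\|M\|$.*

With many categories, a flow of the right mean square size will be too large on some edges. The next lemma shows that only its average excess matters.

**Lemma 2.3.** *Let $z$ be a flow for $d$, let $M\ge R(d)$, and suppose $r^{-2}\sum_{u,v}(\|z_{uv}\|-M)_+\le\mathcal E$. Then $N(d)\le M+6\sqrt{M\mathcal E}$.*

**Proposition 2.1.** *Let $\xi_1,\dots,\xi_r$ be $(q,\theta)$-concentrated. Put $I=I(\xi)$ and $M=\max\{I,R(\xi)\}$. Then there is a random variable $\mathcal E\ge0$ such that*
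$$
N(\xi)\le M+6\sqrt{M\mathcal E},\qquad \|\mathcal E\|_{L^q}\le3\sqrt{\theta I}+2\theta.
$$
*Conversely, $N(\xi)\ge R(\xi)$ and $E\{I-N(\xi)\}_+\le7\sqrt{\theta I}+6\theta$.*

So a group can split in only two ways: collectively, as measured by $I$, or through one extreme category, as measured by $R$. To treat all groups together, define $\mathcal N$ and $\mathcal R$ as in (5), with $N$ and $R$ in place of $I$.

**Lemma 2.4.** *Suppose the $\xi_u$ in each non-singleton group are $(q,\theta)$-concentrated, and $s^{2/q}\theta\prec\lambda r_*$. Then*
$$
\mathcal N=\max(\mathcal I,\mathcal R)+o_P(1)\{1+\max(\mathcal I,\mathcal R)\}.
$$
*If also $m^{1/q}\theta\prec\lambda r_*$, then $\mathcal R\le\mathcal I+o_P(1)$.*

**Assumption 1.** The designs are deterministic. For a constant $K$, we have $\|G_u\|\le Kn$ for all $u$ and $\bar G_k\succeq(n/K)I_p$ for all $k$. The entries of $\varepsilon_1,\dots,\varepsilon_m$ are independent with mean zero and variance one. Either their sub-Gaussian norms are at most $K$, or $m$ and $p$ are bounded.

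Individual designs may be rank deficient, and the group sizes are arbitrary.

**Theorem 2.5.** *Suppose Assumption 1 holds and*
$$
\lambda r_*\succ\sigma\sqrt{n\log m},\qquad 
\Delta\succ\frac m{r_*}\Big(\frac{\lambda m}n+\sigma\sqrt{\frac{p+\log m}{nr_{\min}}}\Big). \tag{7}
$$
*If $\limsup\mathcal I<1$, the PVF-LASSO is category collapsing consistent. If $\liminf\mathcal I>1$, it fails.*

For fixed $m,p,\sigma,\Delta$, condition (7) is exactly the range $\sqrt n\prec\lambda\prec n$ of Song et al. (2025). In the example $G_u=nI_p$, with $p\succ\log m$ and $\Delta$ as in (7), the theorem places a sharp transition at $\lambda=\sigma\sqrt{8np}/r_*$. No noiseless condition can detect this transition.

### 2.5 Sharp sample size for Gaussian predictors

**Assumption 2.** Every $n_u=n$, and all entries of the $X_u$ and $\varepsilon_u$ are independent standard normal. The number $s$ is fixed, $m\to\infty$, and the proportions $\pi_k=r_k/m$ are bounded away from zero.

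There is no restriction on $n$, $p$, $\sigma\ge0$ or $\Delta$. Write $t=\lambda m/(2n)$, and for $y=(y_1,\dots,y_s)$ define
$$
\mathrm{prox}_t(y)=\arg\min_\gamma\Big\{\frac12\sum_k\pi_k\|\gamma_k-y_k\|^2+t\sum_{k<l}\pi_k\pi_l\|\gamma_k-\gamma_l\|\Big\}. \tag{8}
$$
The population bias of group $k$ is $h_k(t)=\gamma_{0k}-\mathrm{prox}_t(\gamma_0)_k$. Let $t_*$ be the first $t$ at which two components of $\mathrm{prox}_t(\gamma_0)$ coincide.

With $\phi(a)=a-1-\log a$, put
$$
\begin{aligned}
\mathcal K&=\{(a,b,z)\in(0,\infty)^2\times\mathbb R:\ n\phi(a)+(p-1)\phi(b)+nz^2\le2\log m\},\\
\Psi(\sigma,x)&=\max_{\mathcal K}\Big[\{x(a-1)+\sigma\sqrt a\,z\}^2+(\sigma^2+x^2)\,ab\,\frac{p-1}n\Big]^{1/2},\\
\Phi(\sigma,x)&=\max\Big\{\sqrt{2p(\sigma^2+x^2)/n},\ \Psi(\sigma,x)\Big\}.
\end{aligned}
$$
The two terms of $\Phi$ evaluate $I$ and $R$, respectively. Finally, let
$$
\mathcal J(t)=\max_k\frac{\Phi(\sigma,\|h_k(t)\|)}{t\pi_k},\qquad \mathcal J_*=\inf_{0<t\le t_*}\mathcal J(t).
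$$

**Theorem 2.6.** *Suppose Assumption 2 holds.*

1. *If $\limsup\mathcal J(t)<1$ and $\limsup t/t_*<1$, the PVF-LASSO with $\lambda=2nt/m$ is category collapsing consistent. Such a sequence $t$ exists whenever $\limsup\mathcal J_*<1$.*
2. *If $\liminf\mathcal J_*>1$, then $P(\mathcal C'_\lambda\text{ occurs for some }\lambda>0)\to0$.*

Part 2 rules out every method of tuning, including cross-validation. Call $n^*$ the *sharp sample size* if some sequence $\lambda$ is consistent when $\liminf n/n^*>1$, and the conclusion of part 2 holds when $\limsup n/n^*<1$.

**Corollary 1.** *Under Assumption 2, let $s=2$ and $\pi_1\le\pi_2$. Then $\mathcal J_*=\Phi(\sigma/\Delta,\pi_2)/\pi_1$, and the sharp sample size is*
$$
n^*=\begin{cases}2p\,(\pi_2^2+\sigma^2/\Delta^2)/\pi_1^2&\text{if }\log m\prec p,\\[2pt] 2\log m\,/\,\phi(1+\pi_1/\pi_2)&\text{if }p\prec\log m\text{ and }\sigma\prec\Delta.\end{cases}
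$$

Even without noise, two equal groups need $2p$ observations per category in the first regime, and $2\log m/(1-\log2)\approx6.52\log m$ in the second. This is so although (6) vanishes at the population Gram matrices. The factor 2 in $2p$ has the same geometric origin as the $\sqrt2$ that Dunlap and Mourrat (2024) found for high-dimensional balls. These thresholds concern the PVF-LASSO, and are not lower bounds for all estimators.

## 3 Collapsing many categories in general regression

### 3.1 General convex losses

Now let $F_1,\dots,F_m$ in (1) be independent random functions on $\mathbb R^p$ that are convex and differentiable, with $E|F_u(b)|<\infty$ for every $b$. This allows random designs, unequal sample sizes and category weights. Suppose $EL^o$ has a minimizer $\gamma^\lambda$. In place of (4), put
$$
\xi_u=-\nabla F_u(\gamma_k^\lambda)\quad(u\in V_k),\qquad \mu_k=E\bar\xi_k,\qquad \kappa=\max_u\|\xi_u-E\xi_u\|_{L^2}.
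$$
Define $\mathcal I$ by (5), and let
$$
\Pi(x)=\prod_{k:\,r_k\ge2}\ \prod_{u\in V_k}P(\|\xi_u-\mu_k\|\le x\lambda r_k).
$$

**Theorem 3.1.** *Let $B_k$ be the closed ball with center $\gamma_k^\lambda$ and radius $\delta/\sqrt{r_k}$. Suppose that, for some sequences $\delta$, $0<\ell_0\le\ell_1$, $q$ and $\theta$,*

1. *with probability tending to one, for all $k$ and $u\in V_k$, the average $\bar F_k$ is $\ell_0$-strongly convex on $B_k$ and $\nabla F_u$ is $\ell_1$-Lipschitz on $B_k$;*
2. *$\sqrt s\,\kappa/\ell_0\prec\delta\prec\lambda r_*^{3/2}/\ell_1$;*
3. *the $\xi_u$ in each non-singleton group are $(q,\theta)$-concentrated, and $s^{2/q}\theta\prec\lambda r_*$.*

*If $\liminf\mathcal I>1$, the method fails. If $\limsup\mathcal I<1$ and the $B_k$ are disjoint, then for every fixed $\epsilon\in(0,1)$,*
$$
\Pi(1-\epsilon)-o(1)\le P(\mathcal C_\lambda)\le P(\mathcal C'_\lambda)\le\Pi(1+\epsilon)+o(1).
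$$

Theorem 3.1 of Song et al. (2025) assumes that the minimizer is unique and that the restricted estimator is consistent. Here uniqueness and the required control of the restricted estimator follow from local curvature.

### 3.2 Generalized linear models

Consider independent responses from a nondegenerate natural exponential family whose cumulant function $\psi$ is finite on $\mathbb R$, as in logistic and Poisson regression. With the canonical link,
$$
F_u(b)=\sum_i\{\psi(x_{ui}^{\mathsf T}b)-Y_{ui}x_{ui}^{\mathsf T}b\}.
$$

**Proposition 3.1.** *Let the designs be as in Assumption 1. Suppose $\|x_{ui}\|^2\le Kp$ and $|x_{ui}^{\mathsf T}\gamma_{0k}|,|x_{ui}^{\mathsf T}\gamma_k^\lambda|\le K$ for $u\in V_k$. Then conditions 1–3 of Theorem 3.1 hold if*
$$
p=O(n),\qquad sp^2\prec nr_{\min},\qquad \lambda r_*\succ\sqrt n\,\max\{s^2,\sqrt{sp/r_*}\}.
$$
*For logistic regression, $s^2$ may be replaced by $\sqrt{\log s}$. In that model, if moreover $\lambda r_*\succ\sqrt{n\log m}$, then $\limsup\mathcal I<1$ implies $\Pi(1-\epsilon)\to1$ for some $\epsilon>0$.*

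For fixed $m$ and $p$, the requirement on $\lambda$ is again $\lambda\succ\sqrt n$. For fixed $s$ and $p,r_*\to\infty$, it includes the scale $\lambda r_*\asymp\sqrt{np}$ at which the noise enters the index.

## Supplementary material: proofs

Below, $c$ and $C$ are positive constants that do not vary along the sequence of problems.

### S1 Proofs of the lemmas and Proposition 2.1

**Proof of Lemma 2.1.** A vector $\hat\beta$ with the true grouping and group values $\tilde\gamma$ minimizes $L$ if and only if
$$
\tilde\xi_u=\lambda g_k(\tilde\gamma)+\lambda\sum_{v\in V_k}y_{uv},\qquad u\in V_k,\quad k=1,\dots,s, \tag{S1}
$$
for some $y_{uv}=-y_{vu}$ of norm at most one. The average of (S1) over each group is the stationarity condition for $L^o$. Given that condition, (S1) says that $\lambda r_ky$ is a flow for $(\tilde\xi_u)_{u\in V_k}$. This proves everything except uniqueness.

If $\tilde{\mathcal N}<1$, we can take all $\|y_{uv}\|<1$. Convexity gives
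$$
L(\beta)-L(\hat\beta)\ge\lambda\sum_k\sum_{u<v\in V_k}\{\|\beta_u-\beta_v\|-\langle y_{uv},\beta_u-\beta_v\rangle\}.
$$
Every minimizer is therefore constant on groups. Its values minimize $L^o$, so it equals $\hat\beta$. $\square$

**Proof of Lemma 2.2.** Part 1 follows by comparing both $\|U\|$ and $\|U\|_{L^2}$ with $\|c\|$.

For independent centered vectors $\eta_i$ whose sum has covariance $\Gamma$, the variables $\|\eta_i\|^2$ and $\langle\eta_i,\eta_j\rangle$, $i<j$, are uncorrelated. Hence
$$
\mathrm{var}\Big\|\sum_i\eta_i\Big\|^2\le\sum_i\mathrm{var}\|\eta_i\|^2+2\|\Gamma\|\,\mathrm{tr}\,\Gamma. \tag{S2}
$$
For part 2, take $\|a\|=1$. Then (S2) gives $\mathrm{var}\|S\|^2\le3\nu^2E\|S\|^2$, so
$$
\mathrm{var}\|U\|^2\le8\,\mathrm{var}\langle c,S\rangle+2\,\mathrm{var}\|S\|^2\le8\nu^2E\|U\|^2.
$$
Now use $|D|\le\big|\|U\|^2-E\|U\|^2\big|/\|U\|_{L^2}$.

For part 3, Theorem 2.1 of Rudelson and Vershynin (2013) states that $\|A\varepsilon\|-\|A\|_F$ has sub-Gaussian norm at most $CK^2\|A\|$, for every deterministic matrix $A$. Write $c=\|c\|e$ with $\|e\|=1$, and take $A=(I_p-ee^{\mathsf T})M$. Then $\|U\|$ differs from $(\|c\|^2+\|A\|_F^2)^{1/2}$ by at most
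$$
|e^{\mathsf T}M\varepsilon|+\big|\|A\varepsilon\|-\|A\|_F\big|.
$$
Both terms have $L^q$ norm at most $C_K\sqrt q\,\|M\|$. Also, $\|U\|_{L^2}$ differs from the same number by at most $\|M\|$. $\square$

**Proof of Lemma 2.3.** We may assume $\bar d=0$ and $M\mathcal E>0$. Put $\alpha=\sqrt{2M\mathcal E}$ and
$$
O=\Big\{u:\ r^{-1}\sum_v(\|z_{uv}\|-M)_+>\alpha\Big\},
$$
so that $|O|/r\le\mathcal E/\alpha$. Define an antisymmetric array $y$ as follows.

* For $u,v\notin O$, let $y_{uv}$ be the projection of $z_{uv}$ on the centered ball of radius $M$.
* For $u\in O$ and $v\notin O$, let $y_{uv}=d_u=-y_{vu}$.
* For $u,v\in O$, let $y_{uv}=0$.

All entries have norm at most $M$. The remainders $e_u=d_u-r^{-1}\sum_vy_{uv}$ sum to zero. For $u\in O$, we have $e_u=d_u|O|/r$. For $u\notin O$,
$$
\|e_u\|\le r^{-1}\sum_v\|z_{uv}-y_{uv}\|\le\alpha+2M|O|/r.
$$
In both cases $\|e_u\|\le2\alpha$. Thus $y_{uv}+e_u-e_v$ is a flow for $d$ whose entries have norm at most $M+4\alpha\le M+6\sqrt{M\mathcal E}$. $\square$

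**Proof of Proposition 2.1.** If $I=0$, the $\xi_u$ coincide almost surely and there is nothing to prove. Otherwise put $\eta=\sqrt{\theta I}$ and $\delta=\theta/\eta$.

In $L^2(P;\mathbb R^p)\oplus\mathbb R^r$, with norm $|\cdot|$, consider the points $x_u=(\xi_u,\eta e_u)$, where the $e_u$ are the coordinate vectors. Projection, the triangle inequality and (2) give
$$
I\le N(x)\le I+\sqrt2\,\eta.
$$
For $w=\sum_ua_ux_u$, let $Tw=\sum_ua_u\xi_u$. Since $|w|^2=\|Tw\|_{L^2}^2+\eta^2\|a\|^2$, concentration yields
$$
\|Tw\|_{L^2}\le|w|,\qquad \big\|\,\|Tw\|-\|Tw\|_{L^2}\big\|_{L^q}\le\delta|w|. \tag{S3}
$$

*Upper bound.* Let $z$ be an optimal flow for $x$ in the span of the $x_u$. By linearity, $Tz$ is almost surely a flow for the realized vectors $\xi_u$. Put $\mathcal E=r^{-2}\sum_{u,v}(\|Tz_{uv}\|-I)_+$. By (S3),
$$
\|\mathcal E\|_{L^q}\le N(x)-I+\delta N(x)\le3\sqrt{\theta I}+2\theta.
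$$
Lemma 2.3 gives the upper bound.

*Lower bound.* By (S3) and the Cauchy–Schwarz inequality, $E\big|\|Tw\|^2-E\|Tw\|^2\big|\le2\delta|w|^2$. Polarizing for unit vectors and rescaling, we obtain
$$
E\big|\langle Tw,Tw'\rangle-E\langle Tw,Tw'\rangle\big|\le2\delta|w||w'|. \tag{S4}
$$
Choose $b$ attaining (3) for $x$, in the span of the $x_u$ and with $\bar b=0$. Then $r^{-1}\sum_u|b_u|\le r^{-2}\sum_{u,v}|b_u-b_v|=2$. Set
$$
A=r^{-1}\sum_u\langle\xi_u-\bar\xi,Tb_u\rangle,\qquad D=r^{-2}\sum_{u<v}\|Tb_u-Tb_v\|.
$$
The $\mathbb R^r$ components contribute at most $2\eta$ to the maximum in (3), so $EA\ge I-2\eta$. By (S4) and $R(x)\le N(x)$, we have $E|A-EA|\le4\delta N(x)$. By (S3), $E(D-1)_+\le\delta$.

Applying (3) to the realized vectors gives $A\le N(\xi)D$. Hence $\{I-N(\xi)\}_+\le(I-A)_++I(D-1)_+$, and
$$
E\{I-N(\xi)\}_+\le2\eta+4\delta N(x)+\delta I\le7\sqrt{\theta I}+6\theta.
$$
The bound $N\ge R$ is part of (2). $\square$

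**Proof of Lemma 2.4.** Put $\theta'=\theta/(\lambda r_*)$, and apply Proposition 2.1 in each non-singleton group. The resulting variables $\mathcal E_k$ satisfy
$$
\Big\|\max_k\frac{\mathcal E_k}{\lambda r_k}\Big\|_{L^q}\le s^{1/q}(3\sqrt{\theta'\mathcal I}+2\theta')=o(1+\mathcal I).
$$
This gives the upper bound on $\mathcal N$. For the lower bound, use $\mathcal N\ge\mathcal R$ and apply the proposition to a group attaining $\mathcal I$.

For the last claim, (2) applied in $L^2$ gives $\|\xi_u-\bar\xi_k\|_{L^2}\le\lambda r_k\mathcal I$. The coefficient vector of $\xi_u-\bar\xi_k$ has norm at most one, so $\|(\mathcal R-\mathcal I)_+\|_{L^q}\le m^{1/q}\theta'\to0$. $\square$

### S2 Proof of Theorem 2.5

The function $L^o$ is strongly convex. Its minimizer satisfies
$$
\tilde\gamma_k-\gamma_{0k}=\sigma(r_k\bar G_k)^{-1}\sum_{u\in V_k}X_u^{\mathsf T}\varepsilon_u-\frac\lambda2\bar G_k^{-1}\tilde g_k, \tag{S5}
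$$
where $\|\tilde g_k\|\le m$, and $\tilde g_k=g_k(\tilde\gamma)$ if the components of $\tilde\gamma$ are distinct.

Take $q=2\log m$ and use Lemma 2.2(3) in the sub-Gaussian case. Take $q=2$ and use Lemma 2.2(1) when $m$ and $p$ are bounded. In either case $m^{1/q}$ is bounded.

The first term in (S5) is a linear image of $\varepsilon$, of rank at most $p$ and operator norm at most $\sigma\sqrt{K/(nr_k)}$. Its largest norm over $k$ is therefore $O_P(\sigma\sqrt{(p+\log m)/(nr_{\min})})$. By (7),
$$
\max_k\|\tilde\gamma_k-\gamma_{0k}\|=o_P(\Delta r_*/m).
$$
So the $\tilde\gamma_k$ are distinct with probability tending to one. The inequality $\big\|x/\|x\|-y/\|y\|\big\|\le2\|x-y\|/\|x\|$ then gives $\max_k\|\tilde g_k-g_k(\gamma_0)\|=o_P(r_*)$.

Substituting (S5) in the scores gives
$$
\tilde\xi_u=\xi_u+\lambda G_u\bar G_k^{-1}\{\tilde g_k-g_k(\gamma_0)\}.
$$
Since $\|G_u\bar G_k^{-1}\|\le K^2$, (2) yields $\tilde{\mathcal N}=\mathcal N+o_P(1)$.

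The residual vector is an orthogonal projection of $\sigma\varepsilon$. Thus the random part of $\sum_ua_u\xi_u$ is $M\varepsilon$ with $\|M\|\le2\sigma\sqrt{Kn}\,\|a\|$. By Lemma 2.2, each group is $(q,\theta)$-concentrated for any positive $\theta\ge C\sigma\sqrt{n\log m}$. By (7), both parts of Lemma 2.4 apply, so $\tilde{\mathcal N}=\mathcal I+o_P(1+\mathcal I)$. Lemma 2.1 completes the proof. $\square$

### S3 Proofs of Theorem 2.6 and Corollary 1

Put $\omega=\sqrt{(p+\log m)/n}$ and $W_u=(\varepsilon_u,X_u)$. For $(\sigma,h)\in[0,\infty)\times\mathbb R^p$, write $\tau^2=\sigma^2+\|h\|^2$ and
$$
\zeta_u(\sigma,h)=n^{-1}X_u^{\mathsf T}(\sigma\varepsilon_u+X_uh)-h.
$$
This vector consists of the last $p$ coordinates of $(W_u^{\mathsf T}W_u/n-I_{p+1})(\sigma,h)$.

**Step 1: deterministic facts.** The function $\Phi$ is a norm on $\mathbb R^2$. It is even in each argument, and hence nondecreasing in each on $[0,\infty)^2$. The points $(1,1,\sqrt{2\log m/n})$ and $(1+2\sqrt{\log m/n},1,0)$ belong to $\mathcal K$, so
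$$
\Phi(\sigma,\|h\|)\ge c\,\omega\tau. \tag{S6}
$$

The map $\mathrm{prox}_t$ is nonexpansive in the $\pi$-weighted norm, and it moves each component by at most $t$. If $\gamma=\mathrm{prox}_t(y)$, then $\gamma=\mathrm{prox}_{t'}\{\gamma+(t'/t)(y-\gamma)\}$. Consequently, $h_k(t)$ is $C$-Lipschitz in $t$. By projection, $h_k(t)$ lies in $H=\mathrm{span}(\gamma_{01},\dots,\gamma_{0s})$.

We use the following theorem of Chiquet et al. (2017), stated as Theorem 1 in Jiang et al. (2020). For the minimizer of $\frac12\sum_i\|x_i-a_i\|^2+\lambda'\sum_{i<j}\|x_i-x_j\|$, every maximal fused set $S$ satisfies $N((a_i)_{i\in S})\le\lambda'|S|$, and every set satisfying this inequality is fused.

Apply it with $\lambda'=t/m$ and each $y_k$ repeated $r_k$ times. It shows that $\mathrm{prox}_t(y)$ has distinct components if and only if
$$
t<t_*(y):=\min_{S\subseteq\{1,\dots,s\},\,|S|\ge2}\frac{N(y_S)}{\sum_{k\in S}\pi_k},
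$$
where $y_S$ lists each $y_k$, $k\in S$, with multiplicity $r_k$. By (2), $t_*(y)$ is $C$-Lipschitz in $y$. Also, $t_*(\gamma_0)=t_*$.

For distinct $\gamma_k$ with weighted mean $\bar\gamma=\sum_k\pi_k\gamma_k$,
$$
\sum_kr_k\langle g_k(\gamma),\gamma_k-\bar\gamma\rangle=\sum_{k<l}r_kr_l\|\gamma_k-\gamma_l\|\ge\frac m2\sum_kr_k\|\gamma_k-\bar\gamma\|.
$$
Therefore
$$
\max_k\|g_k(\gamma)\|\ge m/2. \tag{S7}
$$
For $t<t_*$, we have $h_k(t)=t\,g_k(\mathrm{prox}_t(\gamma_0))/m$. So (S6), (S7) and continuity give $\mathcal J_*\ge c\,\omega$. In particular, either hypothesis in part 1 forces $\omega=O(1)$. We assume $\omega=O(1)$ in Steps 2–4.

**Step 2: the most extreme category.** Fix a deterministic $(\sigma,h)$ with $\tau=1$. Regressing the rows of $X_u$ on $e=\sigma\varepsilon_u+X_uh$ gives $X_u=eh^{\mathsf T}+Z$. Here $Z$ is independent of $e$ and has independent centered normal rows with covariance $I_p-hh^{\mathsf T}$. Hence $\|\zeta_u\|$ is distributed as
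$$
f=\big[\{\|h\|(a-1)+\sigma\sqrt a\,z\}^2+ab(p-1)/n\big]^{1/2},
$$
where $na\sim\chi_n^2$, $(p-1)b\sim\chi^2_{p-1}$ and $\sqrt n\,z$ is standard normal, all independent. For $p=1$, omit $b$.

For $j\ge1$ and $ja\sim\chi_j^2$, consider $w=\mathrm{sign}(a-1)\sqrt{j\phi(a)}$. Its density is
$$
c_j\,\frac{\sqrt{\phi(a)}}{|a-1|}\,e^{-w^2/2},\qquad c_j=\frac{2(j/2)^{j/2}e^{-j/2}}{\sqrt j\,\Gamma(j/2)}\asymp1.
$$
The middle factor has order $\sqrt{\phi(a)}$ for $a<1/2$, order one on $[1/2,2]$, and order $1/\sqrt{\phi(a)}$ for $a>2$. So the density lies between $c(1+|w|)^{-1}e^{-w^2/2}$ and $C(1+|w|)e^{-w^2/2}$, uniformly in $j$. Moreover, $\log a\ge1-1/a$ gives
$$
0<\frac{d\sqrt{ja}}{dw}=\frac{\sqrt{a\phi(a)}}{|a-1|}\le1. \tag{S8}
$$

Transform $a$ and $b$ in this way and append $\sqrt n\,z$. This gives independent points $w_u$, $u\in V_k$, and maps $\mathcal K$ onto the centered ball of radius $\sqrt{2\log m}$.

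Rescale the points by this radius. By the density bounds and $r_k\asymp m$, with probability tending to one none has norm above $1+\epsilon$, for fixed $\epsilon>0$. Likewise, any fixed ball inside the open unit ball contains one of them with probability tending to one. Thus the unscaled set $\{w_u\}$ is within Hausdorff distance $o_P(\sqrt{\log m})$ of the ball of radius $\sqrt{2\log m}$.

On the ball of twice that radius, (S8) shows that $\sqrt a$, $\sqrt{b(p-1)/n}$ and $z$ are bounded and $n^{-1/2}$-Lipschitz. So $f$ is $Cn^{-1/2}$-Lipschitz there, and
$$
\max_{u\in V_k}\|\zeta_u\|=\Psi(\sigma,\|h\|)+o_P(\omega). \tag{S9}
$$
The same bound gives $\Phi(\sigma,\|h\|)\le C\omega\tau$. By Step 1, $t\mathcal J(t)$ is therefore $C$-Lipschitz in $t$.

**Step 3: the optimal flow.** For a $j\times d$ standard normal matrix $W$, the singular value bounds of Davidson and Szarek (2001, Theorem II.13) imply $\|W^{\mathsf T}W/j-I_d\|\le2\eta+\eta^2$ with probability at least $1-2e^{-x^2/2}$, where $\eta=(\sqrt d+x)/\sqrt j$. Apply this to each $W_u$ and to each pooled group. Uniformly in $(\sigma,h)$,
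$$
\max_u\|\zeta_u(\sigma,h)\|\le O_P(\omega)\,\tau,\qquad \|\bar\zeta_k(\sigma,h)\|\le O_P\big(\sqrt{p/(nm)}\big)\,\tau=o_P(\omega)\,\tau. \tag{S10}
$$

Again fix $(\sigma,h)$ with $\tau=1$. The $\zeta_u$ are independent and identically distributed, with covariance $(I_p+hh^{\mathsf T})/n$. They are equidistant in $L^2$, so
$$
I(\zeta)=\sqrt{2(p+\|h\|^2)/n}=\sqrt{2p/n}+o(\omega).
$$
Each $\zeta_u$ is an average of $n$ independent centered vectors whose norms have fourth moment $O(p^2)$. By (S2),
$$
\mathrm{var}\|\zeta_u\|^2\le C(p^2/n^3+p/n^2)\le Cn^{-1}E\|\zeta_u\|^2.
$$
Lemma 2.2(2) gives $(2,\theta)$-concentration with $\theta=O(n^{-1/2})=o(\omega)$. Proposition 2.1, (S9) and (S10) now yield
$$
N_k\{\zeta(\sigma,h)\}=\Phi(\sigma,\|h\|)+o_P(\omega)\,\tau. \tag{S11}
$$

Both $N_k\{\zeta(\sigma,h)\}$ and $\Phi(\sigma,\|h\|)$ are homogeneous and $O_P(\omega)$-Lipschitz in $(\sigma,h)$. Since $\dim H\le s$, the unit sphere of $[0,\infty)\times H$ has an $\epsilon$-net of bounded size for each fixed $\epsilon$. Hence (S11) holds uniformly over $\sigma\ge0$ and $h\in H$.

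**Step 4: the whole path.** By (S10), with probability tending to one $L^o$ is strongly convex for all $t$. Put $\tilde h_k=\gamma_{0k}-\tilde\gamma_k$, so that $\tilde\xi_u/(2n)=\tilde h_k+\zeta_u(\sigma,\tilde h_k)$. Comparing the optimality conditions for $L^o$ and (8) gives
$$
\tilde\gamma=\mathrm{prox}_t(y),\qquad y_k=\gamma_{0k}+\bar\zeta_k(\sigma,\tilde h_k).
$$
All the following bounds are uniform in $t>0$. From $\|\tilde h_k\|\le t+\|\bar\zeta_k(\sigma,\tilde h_k)\|$ and (S10), we get $\|y_k-\gamma_{0k}\|\le o_P(\omega)(\sigma+t)$. By nonexpansiveness, $\|\tilde h_k-h_k(t)\|$ obeys the same bound. By (S6), $\omega(\sigma+t)\le Ct\{1+\mathcal J(t)\}$. Since $\lambda r_k=2nt\pi_k$, (S10) and (S11) give
$$
|\tilde{\mathcal N}-\mathcal J(t)|+\frac{|t_*(y)-t_*|}t\le o_P(1)\{1+\mathcal J(t)\}. \tag{S12}
$$

Under the first hypothesis of part 1, (S12) shows that $\tilde{\mathcal N}<1$ and $t<t_*(y)$ with probability tending to one. Lemma 2.1 gives consistency. If $\limsup\mathcal J_*<1$, choose $t'\le t_*$ with $\mathcal J(t')\le1-\epsilon$, and let $t=(1-\eta)t'$. Then $\mathcal J(t)\le(1-\epsilon+C\eta)/(1-\eta)<1$ for small fixed $\eta$. This proves part 1.

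For part 2, suppose $\mathcal C'_\lambda$ occurs at some $t$. Then $\tilde{\mathcal N}\le1$ and $t<t_*(y)$. By (S12), $\mathcal J(t)\le1+o_P(1)$ and $t\le\{1+o_P(1)\}t_*$. The Lipschitz property of $t\mathcal J(t)$ gives $\mathcal J_*\le\mathcal J(\min\{t,t_*\})\le1+o_P(1)$. These error terms do not depend on $t$, so the event has vanishing probability when $\liminf\mathcal J_*>1$.

**Step 5: small samples.** It remains to prove part 2 when $\omega$ is unbounded. Passing to subsequences, we may assume either $n\prec p$, or $p=O(n)$ and $n\prec\log m$. If $\mathcal C'_\lambda$ occurs for some $\lambda$, then (S1) and (S7) provide a group $k$ whose mean score $v=\lambda g_k(\tilde\gamma)$ satisfies
$$
v\ne0,\qquad \max_{u\in V_k}\|\tilde\xi_u\|\le\|v\|+\lambda m\le3\|v\|. \tag{S13}
$$

*Case $n\prec p$.* Let $Q_u$ be the projection on the row space of $X_u$, which contains $\tilde\xi_u$. Then
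$$
\|v\|^2=r_k^{-1}\sum_{u\in V_k}\langle\tilde\xi_u,Q_uv\rangle\le3\|v\|^2\|\bar Q_k\|^{1/2},
$$
so $\|\bar Q_k\|\ge1/9$.

For a fixed unit vector $x$, the product of $\|Q_ux\|^2$ and an independent $\chi_p^2$ variable is $\chi_n^2$. Jensen's inequality gives $E\exp(p\|Q_ux\|^2/4)\le2^{n/2}$. Taking a $1/4$-net of the sphere with at most $9^p$ points, we obtain
$$
P(\|\bar Q_k\|\ge1/9)\le9^p\,2^{nr_k/2}e^{-pr_k/72}\to0.
$$

*Case $p=O(n)$ and $n\prec\log m$.* Choose a constant $K$ with $P(\|W_u\|\le K\sqrt n)\ge1/2$. For a unit vector $x=(\sigma,h)$ with $\sigma\ge0$, let $y=(1,h/\|h\|)/\sqrt2$, using any unit direction if $h=0$. Put $D=M\sqrt n\,e_1y^{\mathsf T}$, where the constant $M$ satisfies $M^2/2-2MK-K^2\ge10$.

A Gaussian change of measure and the symmetry of the ball give
$$
P(\|W_u-D\|\le K\sqrt n)\ge e^{-M^2n/2}/2.
$$
On this event, $\|X_u^{\mathsf T}W_ux\|\ge10n$ and $\|W_u\|^2\le(M+K)^2n$.

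Take a net of such vectors $x$ with mesh $(M+K)^{-2}$ and size $e^{O(n)}$. The probability that the event fails throughout $V_k$ for some net point is at most $e^{O(n)}\exp(-r_ke^{-M^2n/2}/2)\to0$. So, with probability tending to one,
$$
\max_{u\in V_k}\|h+\zeta_u(\sigma,h)\|\ge9\tau\quad\text{for all }(\sigma,h).
$$
The pooled bound in (S10) needs only $p=O(n)$, and gives $\|h+\bar\zeta_k(\sigma,h)\|\le2\tau$ for all $(\sigma,h)$. At $h=\tilde h_k$, these two inequalities contradict (S13).

A union bound over the $s$ groups finishes both cases. $\square$

**Proof of Corollary 1.** For two groups, $t_*=\Delta$, and for $t\le\Delta$ we have $\|h_1(t)\|=t\pi_2$ and $\|h_2(t)\|=t\pi_1$. Monotonicity and homogeneity give $\mathcal J(t)=\Phi(\sigma/t,\pi_2)/\pi_1$, which is smallest at $t=\Delta$. Along a subsequence with $\omega\to\infty$, we have $n\prec n^*$ and $\mathcal J_*\to\infty$. So assume $\omega=O(1)$.

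If $\log m\prec p$, then (S8) gives $\Psi(\sigma,x)^2=\{1+o(1)\}(\sigma^2+x^2)p/n$, uniformly in $(\sigma,x)$. Hence $\mathcal J_*^2=n^*/n$ eventually.

If $p\prec\log m$ and $\sigma\prec\Delta$, then $\mathcal J_*=(\pi_2/\pi_1)\Psi(0,1)+o(1)$. Pass to a subsequence on which $2\log m/n\to\alpha$. By (S8), $b(p-1)/n\le\alpha-\phi(a)+o(1)$ on $\mathcal K$. Thus
$$
\Psi(0,1)^2\le\max_{\phi(a)\le\alpha}\big[(a-1)^2+a\{\alpha-\phi(a)\}\big]+o(1).
$$
The bracket equals $1-a+\alpha a+a\log a$, which is convex, so the maximum is at an endpoint. Since $\phi(1-x)\ge\phi(1+x)$ for $0\le x<1$, the maximum is $(a_\alpha-1)^2$, where $a_\alpha\ge1$ solves $\phi(a_\alpha)=\alpha$. Taking $b=1$ and $z=0$ gives the matching lower bound. So $\mathcal J_*=(\pi_2/\pi_1)(a_\alpha-1)+o(1)$, and this crosses one at $\alpha=\phi(1+\pi_1/\pi_2)$. $\square$

### S4 Proofs for Section 3

**Proof of Theorem 3.1.** Convexity permits differentiation under the expectation. Hence $(r_k\mu_k)_k$ is a subgradient at $\gamma^\lambda$ of the penalty in $L^o$. Put $|d|^2=\sum_kr_k\|d_k\|^2$ and $Z^2=\sum_kr_k\|\bar\xi_k-\mu_k\|^2$. By independence, $EZ^2\le s\kappa^2$, so $Z=o_P(\ell_0\delta)$.

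On the event in condition 1, for $|d|\le\delta$,
$$
L^o(\gamma^\lambda+d)-L^o(\gamma^\lambda)\ge\ell_0|d|^2/2-Z|d|.
$$
With probability tending to one, this is positive on $|d|=\delta$. By convexity, $L^o$ then attains its minimum, and only inside this ellipsoid. The minimizer is unique by strong convexity, and $\tilde\gamma_k\in B_k$.

In non-singleton groups, both $\|\tilde\xi_u-\xi_u\|$ and $\|\bar\xi_k-\mu_k\|$ are then at most $\ell_1\delta/\sqrt{r_*}\prec\lambda r_*$. Let $\mathcal R'$ be the maximum of $\|\xi_u-\mu_k\|/(\lambda r_k)$ over the categories in these groups. Lemma 2.4 and (2) give
$$
\tilde{\mathcal N}=\max(\mathcal I,\mathcal R')+o_P(1)\{1+\max(\mathcal I,\mathcal R')\}.
$$
By independence, $P(\mathcal R'\le x)=\Pi(x)$. If the $B_k$ are disjoint, the $\tilde\gamma_k$ are distinct. Both conclusions now follow from Lemma 2.1. $\square$

**Proof of Proposition 3.1.** We have $\xi_u-E\xi_u=\sum_ix_{ui}(Y_{ui}-EY_{ui})$. The natural parameters lie in a compact set. So the response variances are bounded above and away from zero, and the fourth moments are bounded. Thus $\kappa^2\le Cnp$ and $\|\mathrm{cov}\,\xi_u\|\le Cn$. By (S2),
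$$
\mathrm{var}\|\xi_u-E\xi_u\|^2\le C(p+n)E\|\xi_u-E\xi_u\|^2.
$$
Lemma 2.2(2) gives condition 3 with $q=2$ and $\theta=C\sqrt n$.

The hypotheses allow us to choose $\delta$ with
$$
\sqrt{sp/n}\prec\delta\prec\min\{\lambda r_*^{3/2}/n,\ \sqrt{r_{\min}/p}\}.
$$
All linear predictors are then bounded on the balls $B_k$. Hence conditions 1 and 2 hold with $\ell_0\asymp\ell_1\asymp n$.

For logistic regression, the standardized errors are bounded, so Lemma 2.2(3) allows $\theta=C\sqrt{qn}$ for every $q\ge2$. Taking $q=2+\log s$ gives the first refinement. Taking $q=2\log m$ in the last part of Lemma 2.4 gives $\mathcal R'\le\mathcal I+o_P(1)$, which proves the second. $\square$
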